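# The Price of Variance Reduction in Conformal Training: Plug-In Counterexamples and an Exact Bias Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training (`ConfTr`) differentiates through the sample $\alpha$-quantile of $n$ calibration scores. The `VR-ConfTr` method of Noorani et al. keeps this quantile in the loss but plugs in a less noisy estimate of its derivative. We prove two limits on this approach.

First, take any bounded plug-in estimator with less variance than that of `ConfTr` on one benchmark distribution. For at least three labels, no regularizer and any large enough smoothing temperature, we construct a smooth one-parameter model on which SGD with this estimator ends up admitting nearly every wrong label, almost surely and from every initialization. For the $m$-ranking estimator of `VR-ConfTr` this holds at every temperature. When $2\le m\le c\sqrt n$ for a small constant $c$, a second model gives failure in a number of steps independent of $n$ and $m$.

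Second, among polynomially bounded estimators that multiply the benchmark variance by at most a fixed $v\in(0,1)$, the least worst-case bias relative to the mean of the `ConfTr` estimator is
$$\exp\Big\{-n\,\mathrm{KL}\Big(\tfrac12+\sqrt{\alpha(1-\alpha)}\,\sin\tfrac{\pi v}{2}\ \Big\|\ \tfrac12\Big)+o(n)\Big\}.$$
Fixed rank weights attain this exponent. Applied to losses rather than to derivatives, they give a true stochastic gradient of an objective exponentially close to that of `ConfTr`.

## 1 Introduction

Let a classifier with parameter $\theta$ assign a score $E_\theta(x,y)$ to each label $y\in\{1,\dots,K\}$. Conformal prediction [1] returns the labels whose score is at least a threshold, namely an $\alpha$-quantile of the true-label scores in a calibration sample. The true label is then covered with probability about $1-\alpha$ for any classifier. What depends on the classifier is the number of wrong labels that come with it.

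Stutz et al. [2] introduced `ConfTr`, which reduces this number by calibrating inside every training batch and descending a smoothed set size. Noorani et al. [3] showed that its gradient variance does not vanish as the batch grows, because the derivative of a sample quantile comes from a single example. Their `VR-ConfTr` replaces this derivative by an average over examples with nearby scores. They report better training on five datasets, and suggest that further estimators plugged into the same pipeline should improve it again. This leaves two questions:

> *Does a better plug-in estimator guarantee better training?*
> *How much must the mean of the `ConfTr` estimator change if its variance is to fall?*

The first answer is no, and the failure can be almost total. For the second we find the exact exponential rate.

### 1.1 Contributions

**A counterexample for every variance-reducing plug-in rule.** Given a rule that reduces variance on a fixed benchmark, and a large enough temperature, we build a model on which unregularized SGD moves from nearly no wrong labels to nearly all $K-1\ge2$ of them (Theorem 3.1). The rule keeps its variance advantage at every parameter. `ConfTr` with small square-summable steps, started at a good parameter of this model, stays good with high probability.

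**Fast failure of $m$-ranking.** For $2\le m\le c\sqrt n$ and any temperature, we give an explicit model on which `VR-ConfTr` and `ConfTr` drift in opposite directions. Their speeds are bounded below independently of $n$ and $m$ (Theorem 3.2).

**The exact price of variance reduction.** For each fixed variance factor, we determine the exponent of the least worst-case bias relative to `ConfTr`, over all polynomially bounded rules, linear or not (Theorem 4.3).

**A method that attains it.** Averaging the loss over thresholds with the optimal weights gives the same variance factor asymptotically, and its mean update is a gradient (Proposition 4.1 and Theorem 4.2).

Our counterexamples are nonlinear in $\theta$ and depend on the rule and the batch size. They limit what can be guaranteed under the assumptions of [3], and do not contradict its variance bound or its experiments.

### 1.2 Related Works

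**Quantile gradients and conformal training.** Hong [4] expressed the quantile derivative as a conditional expectation, and Liu and Hong [5] estimated it with kernels. These works and [3] analyze particular estimators at a fixed parameter. Shi et al. [6] bound the gap between mini-batch and population conformal losses from below. Weighted order statistics are a classical way to stabilize quantiles and their sensitivities [7, 8], and [2] already allows a smoothed quantile. We claim no novelty for such averaging itself.

**Updates that are not gradients.** The closest precedent for Section 3 is Nota and Thomas [9], who show that a common policy-gradient update can approach the worst policy. Gygax and Zenke [10] observe that surrogate gradients in spiking networks are not conservative. Winding a one-parameter model through a non-conservative field is an idea from the spiral example of Tsitsiklis and Van Roy [11]. These works concern particular updates, whereas Theorem 3.1 covers every variance-reducing rule in the pipeline of [3].

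**Bias–variance lower bounds.** Halmos's uniqueness argument [12] shows that variance reduction with exactly zero bias is impossible here, but gives no rate. Quantitative trade-offs for other models appear in [13, 14]. Our weights are related to Sillitto's polynomial approximations of quantile functions [15]. The beta-binomial spectrum that we use is known [16], and the sine in our exponent reflects the zero distribution of discrete Chebyshev polynomials [17]. We rederive what we need.

## 2 Problem Formulation

Fix $K\ge3$, $\alpha\in(0,1)$ and a temperature $T>0$. Scores are arbitrary real numbers, such as logits. With $\sigma$ the logistic function, the smoothed set size at threshold $t$ is
$$\ell(\theta,t,x)=\sum_{y=1}^K\sigma\Big(\frac{E_\theta(x,y)-t}{T}\Big).$$
It is passed through a transform $h$, which is smooth with $h'>0$ on an open interval containing $(1,\infty)$. Examples are $x$, $\log x$ and $\log(x-1)$. Our counterexamples always have $\ell>1$, so they cover both target sizes, 0 and 1, used in [3]. There is no regularizer.

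Write $E_\theta=E_\theta(X,Y)$ for the true-label score, $G_\theta=\partial_\theta E_\theta$ for its derivative, and $\tau(\theta)$ for its $\alpha$-quantile. A model is **regular** if:

- all scores are uniformly bounded, smooth in $\theta$ and uniformly Lipschitz in $\theta$;
- $(E_\theta,G_\theta)$ has a continuous density for each $\theta$;
- for thresholds in the range of $E_\theta$, the size $\ell$ stays in a fixed compact subset of the domain of $h$.

Regular models satisfy Assumptions 1 and 2 of [3]. The parameter is scalar unless stated otherwise.

Call $\theta$ **$\zeta$-clean** if, for every threshold in the range of $E_\theta$, the prediction set contains at most $\zeta$ wrong labels on average. Call it **$\zeta$-useless** if this average is always at least $K-1-\zeta$. Neither notion depends on the calibration sample used after training.

### 2.1 Plug-In Rules

Each step draws fresh, independent calibration and prediction batches of size $n$. Let $E_{(1)}<\dots<E_{(n)}$ be the calibration scores, and let $G_{(j)}$ be the derivative belonging to $E_{(j)}$. Put $k=\lceil\alpha n\rceil$ and $\hat\tau=E_{(k)}$. Let $\hat\ell(\theta,t)$ be the average of $\ell$ over the prediction batch.

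A **rule** is a measurable function $g$ of the calibration pairs $(E_i,G_i)$ that is symmetric in the pairs and bounded on $\{\max_i|G_i|\le1\}$. Algorithm 1 of [3] computes
$$\hat V_g(\theta)=h'(\hat\ell)\,\big(\partial_\theta\hat\ell+g\,\partial_t\hat\ell\big)\Big|_{t=\hat\tau}.\tag{1}$$
SGD iterates $\theta_{s+1}=\theta_s-\gamma_s\hat V_g(\theta_s)$ with deterministic steps $\gamma_s>0$.

As in [3], `ConfTr` means the rule $g=G_{(k)}$. The $m$-ranking rule averages $G_i$ over the $m$ scores nearest to $\hat\tau$. The $\varepsilon$-threshold rule averages over the scores within $\varepsilon$ of $\hat\tau$. A rule is **scale-free** if it is unchanged when all $E_i$ are multiplied by the same positive number, as is true of $m$-ranking.

The **benchmark**, marked by $\square$, has pairs uniform on $[0,1]\times[-1,1]$. The **variance factor** of a rule is
$$v(g)=\frac{\mathrm{Var}_\square(g)}{\mathrm{Var}_\square(G_{(k)})}=3\,\mathrm{Var}_\square(g).$$
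It equals $1/m$ for $m$-ranking, and it is below 1 for every $\varepsilon$-threshold rule with $n\ge2$. Both rules have $\mathbb E_\square g=0$.

## 3 Analysis of Plug-In Training

Let $J(\theta)=\mathbb E\,h(\hat\ell(\theta,\hat\tau))$ be the mini-batch objective of `ConfTr`. In a regular model the integrand is Lipschitz in $\theta$, and it is almost surely differentiable at each fixed $\theta$. Dominated convergence gives
$$\mathbb E\hat V_g(\theta)=J'(\theta)-\frac1T\,\mathbb E[D\Delta],\qquad \Delta=g-G_{(k)},\quad D=-T\,h'(\hat\ell)\,\partial_t\hat\ell.\tag{2}$$
For `ConfTr` the last term vanishes. For other rules it can keep one sign over an arbitrarily long range of $\theta$, and so push $J$ upward however small it is.

### 3.1 Every Variance-Reducing Rule Can Fail

**Theorem 3.1.** *Fix $n$, $\alpha$, $K\ge3$, $h$, $\zeta\in(0,1)$ and a rule $g$ with $v(g)<1$. For every sufficiently large $T$ there are a regular model with $\theta\in\mathbb R$ and half-lines $\Theta_{\rm good},\Theta_{\rm bad}$ with the following properties.*

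1. *At every $\theta$,*
$$3\,\mathrm{Var}(g)\le v(g)+\zeta,\qquad 3\,\mathrm{Var}(G_{(k)})\ge1-\zeta,\qquad |\mathbb Eg-\tau'(\theta)|\le|\mathbb E_\square g|+\zeta .$$
2. *Every point of $\Theta_{\rm good}$ is $\zeta$-clean, and every point of $\Theta_{\rm bad}$ is $\zeta$-useless.*
3. *For every initialization and all bounded steps with $\sum_s\gamma_s=\infty$, SGD with $g$ almost surely remains in $\Theta_{\rm bad}$ from some time on.*
4. *If `ConfTr` starts in $\Theta_{\rm good}$ and $\sum_s\gamma_s^2$ is small enough, then all its iterates are $\zeta$-clean with probability at least $1-\zeta$.*

*If $g$ is scale-free, the conclusion holds for every $T>0$.*

The proof first finds a periodic family of score distributions, all close to the benchmark, along which $\mathbb E\Delta$ is not identically zero. Two wrong labels with opposite scores then modulate $D$ while barely changing the loss. This gives the last term of (2) a nonzero average over each period, and the model uses it to raise the other wrong labels slowly. All proofs are in Appendix A.

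For $m$-ranking and small $\zeta$, the mean squared error of $g$ in this model is about $1/m$ times that of the `ConfTr` estimator, at every parameter. Uniformly better estimation is therefore compatible with almost the worst possible training outcome.

### 3.2 Fast Failure of $m$-Ranking

Theorem 3.1 does not bound the time to failure. For the rule used in the experiments of [3], this time need not grow with the batch size.

**Theorem 3.2.** *Fix $\alpha$, $K\ge3$, $h$ and $T>0$. There are constants $c_0,\delta,C>0$ such that, whenever $2\le m\le c_0\sqrt n$, some regular model with $\theta\in\mathbb R$ and Lipschitz constant at most $3\cdot10^4$ has the following properties.*

1. *Every $\theta\le-T$ is $0$-clean, and every $\theta\ge T$ is $0$-useless.*
2. *For `ConfTr`, $\mathbb E\hat V(\theta)\ge\delta$ on $[-6T,6T]$.*
3. *For $m$-ranking, $\mathbb E\hat V(\theta)\le-\delta$ on $\mathbb R$. With any constant step $\gamma$,*
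$$\mathbb P\big(\theta_s\le\theta_0+\gamma\delta s/2\big)\le e^{-\delta^2s/(8C^2)}.$$

In this model the true-label scores form tight clusters that move upward. A few examples move rapidly down from each cluster to the next, so the quantile makes no net progress. Nearest-neighbor averaging gives these isolated examples too little weight. It reports a steadily rising threshold, and training lets the wrong labels rise in response.

## 4 Optimal Variance Reduction

### 4.1 Threshold Averaging

The last term of (2) arises because the loss and its derivative use different quantile estimates. To avoid it, fix weights $w\in\mathbb R^n$ that sum to one, possibly with negative entries, and back-propagate through
$$\hat L_w(\theta)=\sum_{j=1}^nw_j\,h\big(\hat\ell(\theta,E_{(j)})\big).\tag{3}$$
This takes $O(n^2K)$ sigmoid evaluations and one forward and backward pass over the batch. `ConfTr` is the case where $w$ is the unit vector $e_k$. Define
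$$b_j(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j},\qquad \mathcal Bw=\sum_jw_jb_j,$$
so that $b_j$ is the density on $[0,1]$ of the $j$th uniform order statistic.

**Proposition 4.1.** *Consider a regular model in any dimension, with $|h(\hat\ell)|\le H$. Then $J_w=\mathbb E\hat L_w$ satisfies $\mathbb E\nabla\hat L_w=\nabla J_w$ and*
$$\sup_\theta|J_w(\theta)-J(\theta)|\le H\,\|\mathcal B(w-e_k)\|_{L^1}.$$
*Hence $J$ rises by at most $2H\|\mathcal B(w-e_k)\|_{L^1}$ along any solution of $\dot\theta=-\mathbb E\nabla\hat L_w(\theta)$, however long it runs.*

### 4.2 The Exact Bias Exponent

For $v\in(0,1)$ put $\rho(v)=2\sqrt{\alpha(1-\alpha)}\,\sin(\pi v/2)$ and
$$I_\alpha(v)=\frac{1+\rho(v)}2\log\big(1+\rho(v)\big)+\frac{1-\rho(v)}2\log\big(1-\rho(v)\big).$$
This is the Bernoulli divergence displayed in the abstract. As $v\to0$, it is asymptotic to $\frac{\pi^2}{2}\alpha(1-\alpha)v^2$.

**Theorem 4.2.** *Fix $v\in(0,1)$ and $I<I_\alpha(v)$. For all large $n$ there are weights $w$, summing to one and independent of the model, such that*
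$$\|w\|_2^2\le v,\qquad\|\mathcal B(w-e_k)\|_{L^1}\le e^{-nI}.$$
*For every fixed regular model in any dimension, and every $\theta$ whose score density is positive at $\tau(\theta)$,*
$$\mathrm{cov}(\nabla\hat L_w)-\|w\|_2^2\,\mathrm{cov}(\nabla\hat L_{e_k})\longrightarrow0\qquad(n\to\infty).$$

To state the converse, define
$$\mathrm{bias}(g)=\sup_P\big|\mathbb E_P\,g-\mathbb E_P\,G_{(k)}\big|,$$
where $P$ ranges over laws with a density on $[0,1]\times[-1,1]$. Continuous densities give the same supremum, since they are dense in $L^1$.

The reference value $\mathbb EG_{(k)}$ is the derivative of the expected conformal threshold $\mathbb E\hat\tau$. No comparable distribution-free statement is possible for $\tau'$, because an arbitrarily small change of $P$ in total variation can move $\mathbb E[G\mid E=\tau]$ close to either $1$ or $-1$.

**Theorem 4.3.** *Fix $\alpha,v\in(0,1)$ and $\nu>0$. Let $\mathrm{bias}_n^*(v)$ be the infimum of $\mathrm{bias}(g)$ over rules with $v(g)\le v$ and with $|g|\le n^\nu$ on the support of the benchmark. Then*
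$$\lim_{n\to\infty}\ -\frac1n\log\mathrm{bias}_n^*(v)=I_\alpha(v).$$

The lower bound extracts a vector of rank weights from an arbitrary rule. Small bias forces this vector to agree with $e_k$ on polynomials in the rank of low degree. Agreement up to degree $\rho(x)n$ already costs a variance factor of about $x$.

By comparison, the proof of Theorem 3.2 shows that the bias of $m$-ranking stays bounded away from zero for $2\le m\le c_0\sqrt n$. Even the optimal weights are unsafe as a plug-in. The rule $\sum_jw_jG_{(j)}$ is scale-free and reduces variance, so Theorem 3.1 applies to it. The same weights used in (3) obey Proposition 4.1.

## 5 Concluding Remarks and Future Directions

While the loss is evaluated at the sample quantile, no variance-reducing plug-in rule can guarantee useful prediction sets over all regular models and temperatures, even from a nearly optimal start. Reducing variance by a fixed factor is nevertheless cheap. Its unavoidable bias is exponentially small, and threshold averaging attains the exponent while keeping the mean update a gradient.

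We have not treated linear models, weight decay or adaptive optimizers in Section 3, nor variance factors that tend to zero with $n$ in Section 4. We have run no experiments. Since the exponent is proportional to $\alpha$ for small $\alpha$, the benefit at small $\alpha n$ remains to be measured.

## Appendix A. Proofs for Sections 3 and 4

In both counterexamples the input consists of the random variables introduced below together with an independent label. We therefore specify the true-label and wrong-label scores separately.

**Lemma A.1.** *Suppose $|\hat V|\le C$.*

*(a) Suppose $\mathbb E\hat V(\theta)\le-\delta<0$ for all $\theta$. If the steps are bounded with divergent sum, then $\theta_s\to+\infty$ almost surely. For a constant step, the tail bound of Theorem 3.2 holds.*

*(b) Suppose $\mathbb E\hat V=J'$ and $|J''|\le\Lambda$. For any $a,\zeta>0$, if $\sum_s\gamma_s^2$ is small enough, then $\sup_sJ(\theta_s)<J(\theta_0)+a$ with probability at least $1-\zeta$, for every $\theta_0$.*

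*Proof.* (a) Let $\Gamma_s=\sum_{i<s}\gamma_i$. Then $\theta_s\ge\theta_0+\delta\Gamma_s-M_s$, where $M_s$ is a martingale with increments at most $2C\gamma_s$ in absolute value. Since $\sum_s\gamma_s^2/\Gamma_{s+1}^2<\infty$, the martingale strong law gives $M_s/\Gamma_s\to0$. The tail bound is the Azuma–Hoeffding inequality.

(b) Taylor's formula gives $J(\theta_s)\le J(\theta_0)+M_s+\frac12\Lambda C^2\sum_i\gamma_i^2$, now with martingale increments at most $2C^2\gamma_s$. Apply Doob's $L^2$ inequality. ∎

### Proof of Theorem 3.1

**Step 1: a stationary score close to the benchmark.** Let $U$ have a smooth density that is positive exactly on $(0,1)$. Independently, let $(A,B)$ have a smooth radial density that is positive exactly on the open unit disc. For $\omega\ge1$ set
$$E_\theta=U+\frac{A\sin\omega\theta-B\cos\omega\theta}{\omega}\in[-1,2],\qquad G_\theta=A\cos\omega\theta+B\sin\omega\theta\in[-1,1].$$
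By radial symmetry, $(E_\theta,G_\theta)$ has the law of $(U+B/\omega,A)$ for all $\theta$. Its density $p_*$ is even in the second variable and positive on $(0,1)\times(-1,1)$.

Each coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Choose the law of $(A,B)$ close in total variation to that of two such coordinates. Choose $U$ close to uniform, and then take $\omega$ large. This makes $p_*$ as close to the benchmark in total variation as we wish.

**Step 2: a perturbation with $\mathbb E\Delta\ne0$.** Since $v(g)<1$, the symmetric function $\Delta$ is not almost surely zero under the benchmark, and hence not under $p_*^{\otimes n}$. There is therefore a smooth compactly supported $\chi$ on $\mathbb R^2$ with
$$\int\Delta\,\prod_{i=1}^n\chi(z_i)p_*(z_i)\,dz\ne0.\tag{4}$$
Otherwise, polarization would make the integral vanish for all products $\prod_i\chi_i(z_i)$, which forces $\Delta=0$ almost surely.

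The polynomial $\epsilon\mapsto\int\Delta\prod_i(1+\epsilon\chi(z_i))p_*(z_i)\,dz$ has leading coefficient (4). It is thus nonzero for all small $\epsilon>0$. Multiply the density of $(U,A,B)$ by $1+\epsilon\chi(E_0,G_0)$, where the subscript means $\theta=0$, and normalize.

The new density $p_\theta$ of $(E_\theta,G_\theta)$ is smooth in all variables and periodic in $\theta$. It satisfies $|p_\theta-p_*|\le O(\epsilon)p_*$ uniformly. Consequently $\beta(\theta)=\mathbb E\Delta$ is smooth and periodic, with $\beta(0)\ne0$.

Differentiating $\mathbb E\phi(E_\theta)$ for test functions $\phi$ gives $\partial_\theta\mathbb P(E_\theta\le t)=-\int a\,p_\theta(t,a)\,da$. The score density is positive on the interior of its support, which is an interval. The implicit function theorem then yields the identity of [3, 4],
$$\tau'(\theta)=\mathbb E[G_\theta\mid E_\theta=\tau(\theta)].$$
This is $O(\epsilon)$ because $p_*$ is even in its second variable. Since $n$ is fixed and $g$ is bounded, property 1 holds once $p_*$ is close enough to the benchmark and $\epsilon$ is small. Fix these choices, which do not depend on $T$.

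**Step 3: the wrong labels.** Write $\langle\cdot\rangle$ for the average over one period in $\theta$. There are a sign $\varsigma\in\{\pm1\}$ and a smooth function $c(\theta)$ with the same period such that
$$\varsigma\langle\beta\rangle\ge0,\qquad\varsigma\langle\beta\,\sigma'(c)\rangle>0.\tag{5}$$
If $\langle\beta\rangle\ne0$, take its sign and $c=0$. Otherwise take $\varsigma=1$, and define $c>0$ by $\sigma'(c)=\frac18+\epsilon'\beta$ for a small $\epsilon'>0$. This is possible because $\sigma'$ maps $(0,\infty)$ diffeomorphically onto $(0,\frac14)$.

Give each example an independent mark $\xi\sim\mathrm{Bernoulli}(\zeta/2)$, and let $\lambda\in[-1,1]$ be a level to be chosen later. If $\xi=0$, every wrong label has score $T\lambda$. If $\xi=1$, two wrong labels have scores $\pm Tc(\theta)$, and the rest have score $T\lambda$.

At $t=\hat\tau$, each sigmoid argument is within $3/T$ of $0$, $\lambda$ or $\pm c(\theta)$. Let $\bar\xi$ be the mean mark in the prediction batch. Since $\sigma(c)+\sigma(-c)=1$, we have, uniformly in $\theta$, $\lambda$ and the batches,
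$$\hat\ell=\ell_\infty+O(1/T),\qquad \ell_\infty=\tfrac12+\bar\xi+(K-1-2\bar\xi)\sigma(\lambda),$$
$$D=h'(\ell_\infty)\Big[\tfrac14+(K-1-2\bar\xi)\sigma'(\lambda)+2\bar\xi\,\sigma'(c(\theta))\Big]+O(1/T).$$
Each example has limiting size at least $\frac12+2\sigma(-1)>1.03$. So for large $T$, all sizes stay in a compact subset of $(1,\infty)$.

The mark $\bar\xi$ is independent of the calibration batch. Hence
$$\mathbb E[D\Delta]=F(\theta,\lambda)+O(1/T),\qquad F(\theta,\lambda)=\big[D_0(\lambda)+D_1(\lambda)\sigma'(c(\theta))\big]\beta(\theta),\tag{6}$$
where $D_0$ and $D_1$ are smooth, positive and independent of $T$. By (5), the average $\bar F(\lambda)=\langle F(\cdot,\lambda)\rangle$ satisfies $\varsigma\bar F\ge2\delta$ on $[-1,1]$ for some $\delta>0$.

Let $J_T(\theta,\lambda)=\mathbb Eh(\hat\ell)$ and $J_\infty(\lambda)=\mathbb Eh(\ell_\infty)$. Both are smooth. For $J_T$ this follows by integrating over the true-label scores against the smooth density $p_\theta$. Both have a strictly positive $\lambda$-derivative, $J_T$ is periodic in $\theta$, and $J_T=J_\infty+O(1/T)$.

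**Step 4: raising the wrong labels.** Put
$$\lambda_0(\theta)=\tfrac12\tanh(\varsigma\theta/T^2),\qquad \Psi(\theta,\lambda)=\int_0^\theta\big(F(u,\lambda)-\bar F(\lambda)\big)\,du .$$
The function $\Psi$ is smooth and periodic in $\theta$. For large $T$, define $\lambda(\theta)\in(-1,1)$ as the unique solution of
$$J_T(\theta,\lambda(\theta))=J_\infty(\lambda_0(\theta))+\frac1T\Psi(\theta,\lambda_0(\theta)).\tag{7}$$
It exists by monotonicity, and $\lambda=\lambda_0+O(1/T)$. By the implicit function theorem and periodicity, it is smooth with bounded derivative. The model with level $\lambda(\theta)$ is therefore regular, and its objective $J$ is the right side of (7).

Since $\lambda_0'=O(T^{-2})$, differentiating (7) gives
$$TJ'(\theta)=F(\theta,\lambda_0)-\bar F(\lambda_0)+O(1/T).$$
Combining this with (2) and (6),
$$T\,\mathbb E\hat V_g(\theta)=-\bar F(\lambda_0(\theta))+O(1/T).$$
For large $T$ we get $\varsigma\,\mathbb E\hat V_g\le-\delta/T$ on all of $\mathbb R$. The updates are bounded, so Lemma A.1(a) gives $\varsigma\theta_s\to+\infty$ almost surely.

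**Step 5: conclusions.** Take $T>8$ so large that $|\lambda-\lambda_0|\le0.05$. Where $\lambda_0\le-0.3$, the score $T\lambda$ lies below the range $[-1,2]$ of $E_\theta$. Where $\lambda_0\ge0.3$, it lies above that range. The two exceptional labels change the expected count by at most $2\cdot\zeta/2$. These two regions are therefore $\zeta$-clean and $\zeta$-useless, respectively.

Set $\Theta_{\rm good}=\{\lambda_0\le-0.4\}$ and $\Theta_{\rm bad}=\{\lambda_0\ge0.4\}$. Properties 2 and 3 follow. By (7), $J''$ is bounded, and for large $T$ the infimum of $J$ on $\{\lambda_0>-0.3\}$ exceeds its supremum on $\Theta_{\rm good}$. Lemma A.1(b) gives property 4.

Finally, suppose $g$ is scale-free, and let $a>0$. Replace every score $E_\theta(x,y)$ by $aE_{\theta/a}(x,y)$, and replace $T$ by $aT$. At corresponding parameters, $G$, $g$, $\tau'$ and the prediction sets are unchanged, while the update is divided by $a$. All four properties persist, and $aT$ is arbitrary. ∎

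### Proof of Theorem 3.2

Here $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in $\theta$ and in $2\le m\le c_0\sqrt n$. This range forces $n\ge4/c_0^2$.

**Step 1: the model.** Let $\mu=10^{-4}$. Choose a smooth $\Phi$ with $\Phi(0)=0$ whose derivative is positive, 1-periodic, of mean 1, at most $2/\mu$, and equal to $\mu$ on $[\mu,1]$. Then $|\Phi(x)-x|\le1$.

Let $\varrho=\min(\alpha,1-\alpha)/4$. Take $U$ uniform on $[0,1]$. Independently, take $(A,B)$ with a smooth radial density supported in the disc of radius $\varrho$. The process
$$S_\theta=U+A\cos\theta+B\sin\theta$$
has a marginal law that does not depend on $\theta$. Its density is at most 1 and has total variation at most 2. Its distribution function is the identity on $[\varrho,1-\varrho]$.

Put $p=100m/n$ and $r=c_0p$, and define
$$x=\frac{S_\theta}{p}-\frac\theta r,\qquad E_\theta=\theta+r\,\Phi(x).$$
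For small $c_0$,
$$|E_\theta|\le3c_0,\qquad G_\theta=1-\Phi'(x)+c_0\Phi'(x)S_\theta'=1-\Phi'(x)+o(1).\tag{8}$$
The pair $(E_\theta,G_\theta)$ is a diffeomorphic image of $(S_\theta,S'_\theta)$, so it has a continuous density. The variables $E_\theta$, $x$ and $S_\theta$ order a batch in the same way.

Give every wrong label the score $W(\theta)=T\tanh(\theta/(6T))$. For small $c_0$, the model is regular, has the stated Lipschitz constant, and satisfies property 1.

**Step 2: the mean of the `ConfTr` estimator.** The event $\mathcal G=\{|S_{(k)}-\alpha|\le\varrho\}$ has probability $1-o(1)$. On its range, $S_{(k)}$ has density $b_k$.

The density $b_k$ is unimodal, with maximum $O(\sqrt n)$ by Stirling's formula. Replacing it by its averages over consecutive intervals of length $p$ therefore changes it by $O(p\sqrt n)=o(1)$ in $L^1$. Thus, for every 1-periodic $\psi$ with $0\le\psi\le2/\mu$,
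$$\mathbb E\psi(x_{(k)})=\int_0^1\psi+o(1).\tag{9}$$
The same argument applies to a single example, using the total variation bound on the density of $S_\theta$. Taking $\psi=\Phi'$ in (8), we get $\mathbb EG_{(k)}=o(1)$ and $\mathbb EG_\theta=o(1)$.

**Step 3: the mean of $m$-ranking.** Condition on $S_{(k)}=u$, with $|u-\alpha|\le\varrho$. The other points are distributed as $k-1$ independent draws conditioned to lie below $u$, and $n-k$ conditioned to lie above $u$. Both $(k-1)/u$ and $(n-k)/(1-u)$ lie in $[n/2,2n]$. In the coordinate $x$, their total intensity is therefore at most $200m$ everywhere. It is at least $50m$ within distance 1 of $x_{(k)}$, since $p\le\varrho$.

Let $j=\lfloor x_{(k)}\rfloor$ and $\Pi=[j+\mu,j+1]$. The number $N$ of other points in $\Pi$ is a sum of independent indicators with mean at least $25m$. Hence
$$\mathbb P(N<m\mid u)\le e^{m}\,\mathbb E[e^{-N}\mid u]\le e^{m-25m(1-1/e)}\le e^{-28}.$$

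Put $R=\mu$ if $x_{(k)}\in\Pi$, and $R=1$ otherwise. If $N\ge m$, every point selected by $m$-ranking satisfies $|\Phi(x_i)-\Phi(x_{(k)})|\le R$. The intensity bound and a change of variables give
$$\mathbb E\Big[\sum_{\text{other }i}\Phi'(x_i)\,\mathbf 1\{|\Phi(x_i)-\Phi(x_{(k)})|\le R\}\ \Big|\ u\Big]\le200m\cdot2R.$$
By (9), $\mathbb ER\le2\mu+o(1)$. Adding the contributions of the central point, the other selected points, the event $N<m$ and the complement of $\mathcal G$,
$$\mathbb E\Big[\frac1m\sum_{\text{selected }i}\Phi'(x_i)\Big]\le\frac1m+800\mu+\frac2\mu e^{-28}+o(1)\le0.6 .$$
By (8), $\mathbb Eg\ge1/3$ for small $c_0$.

**Step 4: the updates.** Let $\ell_0=\frac12+(K-1)\sigma(W/T)$, which lies in $[1.03,K]$. For either rule, (1) and (8) give
$$T\,\mathbb E\hat V_g=h'(\ell_0)\Big[\tfrac14(\mathbb EG_\theta-\mathbb Eg)+(K-1)\,\sigma'(W/T)\,(W'-\mathbb Eg)\Big]+o(1).$$
For $m$-ranking, $W'\le1/6$ makes the bracket at most $-\frac1{12}+o(1)$. For `ConfTr`, the bracket is $(K-1)\sigma'(W/T)W'+o(1)$, which is bounded below by a positive constant on $[-6T,6T]$.

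Both updates are bounded by a constant $C$ independent of $n$ and $m$. Taking $c_0$ small and applying Lemma A.1(a) proves properties 2 and 3. ∎

### Proof of Proposition 4.1

The gradient identity follows by dominated convergence, as in (2). Let $F_\theta^{-1}$ be the quantile function of $E_\theta$. Since the two batches are independent,
$$J_w(\theta)=\int_0^1\mathbb E\,h\big(\hat\ell(\theta,F_\theta^{-1}(u))\big)\,(\mathcal Bw)(u)\,du .$$
Subtracting the case $w=e_k$ gives the uniform bound. The last claim holds because $J_w$ is nonincreasing along its gradient flow. ∎

### Proof of Theorem 4.2

The following vectors serve both as optimal weights and as test vectors for the lower bound.

**Lemma A.2.** *Fix $0<x<y<1$. There are vectors $z=z^{(n)}\in\mathbb R^n$ such that, as $n\to\infty$:*

*(a) $\sum_jz_j=1$, and $|z_j|\le C_q(1+|j-k|)^{-q}$ for every $q$, with $C_q$ independent of $n$;*

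*(b) $z_k\ge\|z\|_2^2$, and $\|z\|_2^2$ converges to a number in $[x,y]$;*

*(c) $\|\mathcal B(z-e_k)\|_{L^2}\le e^{-nI_\alpha(x)+o(n)}$;*

*(d) $|\langle z,a\rangle|\le e^{nI_\alpha(y)+o(n)}\,\|\mathcal Ba\|_{L^2}$, uniformly over $a\in\mathbb R^n$.*

*Proof.* Let $\pi_0,\dots,\pi_{n-1}$ be the orthonormal polynomials for counting measure on $\{1,\dots,n\}$. A symmetric matrix that preserves the polynomials of degree at most $r$, for every $r$, has each $\pi_r$ as an eigenvector. The eigenvalue can be read from leading coefficients. We apply this to two matrices.

The first is $\mathsf M_{ij}=\frac1n\int_0^1 b_ib_j$, for which $\|\mathcal Ba\|_{L^2}^2=n\langle a,\mathsf Ma\rangle$. The binomial and beta moment formulas are
$$\frac1n\sum_j(j-1)\cdots(j-r)\,b_j(u)=(n-1)\cdots(n-r)\,u^r,\qquad \int_0^1u^rb_i(u)\,du=\frac{i\cdots(i+r-1)}{(n+1)\cdots(n+r)}.$$
They show that $\mathsf M\pi_r=\kappa_r\pi_r$, where $\kappa_r=\prod_{l=1}^r\frac{n-l}{n+l}$ is decreasing in $r$. A Riemann sum gives
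$$\kappa_r=e^{-2nI_\alpha(u)+o(n)}\qquad\text{if } r/n\to\rho(u),\quad 0<u<1.\tag{10}$$

The second is the tridiagonal matrix
$$(\mathsf La)_j=c_j(a_j-a_{j+1})+c_{j-1}(a_j-a_{j-1}),\qquad c_j=j(n-j)/n^2.$$
No boundary terms occur, because $c_0=c_n=0$. Leading coefficients give $\mathsf L\pi_r=r(r+1)n^{-2}\pi_r$, so the spectrum lies in $[0,1]$.

At bounded distance from $k$, we have $c_j\to\alpha(1-\alpha)$. The limiting constant-coefficient operator has Fourier symbol $\alpha(1-\alpha)(2-2\cos\pi u)=\rho(u)^2$. Therefore
$$\langle e_k,f(\mathsf L)e_k\rangle\longrightarrow\int_0^1f(\rho(u)^2)\,du\tag{11}$$
for polynomials $f$, and hence for all continuous $f$ on $[0,1]$.

Choose a smooth $\varphi:[0,1]\to[0,1]$ equal to 1 on $[0,\rho(x)^2]$ and to 0 on $[\rho(y)^2,1]$. Set
$$z=\varphi(\mathsf L)\,e_k.$$

(a) Constant vectors lie in the kernel of $\mathsf L$, so $\sum_jz_j=\varphi(0)=1$. For $j\ne k$, Jackson's theorem gives a polynomial $f$ of degree less than $|j-k|$ with $\|\varphi-f\|_\infty=O_q(|j-k|^{-q})$. The $j$th entry of $f(\mathsf L)e_k$ is zero, because $\mathsf L$ is tridiagonal. This proves the decay.

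(b) Use $\varphi\ge\varphi^2$, and apply (11) with $f=\varphi^2$.

(c) The vector $z-e_k$ has norm at most 1 and involves only $\pi_r$ with $r>\rho(x)n-1$. Apply (10).

(d) The vector $z$ has norm at most 1 and involves only $\pi_r$ with $r\le r_+=\lfloor\rho(y)n\rfloor$. Thus
$$\langle z,a\rangle^2\le\sum_{r\le r_+}\langle a,\pi_r\rangle^2\le\frac{\|\mathcal Ba\|_{L^2}^2}{n\kappa_{r_+}},$$
and (10) applies again. ∎

To prove the theorem, choose $x<y<v$ with $I_\alpha(x)>I$, and take $w=z$. Parts (a)–(c) give the assertions about the weights.

For the covariance, write $\nabla\hat L_w=\sum_jw_jV_j$, where
$$V_j=h'(\hat\ell)\big(\partial_\theta\hat\ell+G_{(j)}\,\partial_t\hat\ell\big)\Big|_{t=E_{(j)}}.$$
The $V_j$ are uniformly bounded. By (a), discarding the indices with $|j-k|>N$ changes this sum by an amount that tends to zero as $N\to\infty$, uniformly in $n$.

For $|j-k|\le N$, we have $E_{(j)}\to\tau(\theta)$ in probability. The function $\hat\ell$ and its first derivatives are uniformly Lipschitz in $t$, and they obey the law of large numbers at $t=\tau(\theta)$. Hence $V_j-(a_0+a_1G_{(j)})\to0$ in $L^2$, for a constant vector $a_0$ and a constant scalar $a_1$.

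Given the scores, the $G_{(j)}$ are independent. The joint density is continuous and compactly supported, and the score density is positive at $\tau(\theta)$. So their conditional means and covariances converge to those of $G_\theta$ given $E_\theta=\tau(\theta)$. Call the latter covariance $\Sigma$. Letting $n\to\infty$ and then $N\to\infty$ gives
$$\mathrm{cov}(\nabla\hat L_w)=a_1^2\,\|w\|_2^2\,\Sigma+o(1).$$
The same formula holds for $w=e_k$, which finishes the proof. ∎

### Proof of Theorem 4.3

**Upper bound on the bias.** Take $g=\sum_jw_jG_{(j)}$ with the weights of Theorem 4.2. Then $v(g)=\|w\|_2^2\le v$, and $|g|=O(1)$ by Lemma A.2(a).

For a law $P$, let $\eta(u)\in[-1,1]$ be the conditional mean of $G$ given that $E$ equals its $u$-quantile. Then $\mathbb E_PG_{(j)}=\int\eta\,b_j$. It follows that $\mathrm{bias}(g)\le\|\mathcal B(w-e_k)\|_{L^1}\le e^{-nI}$, where $I<I_\alpha(v)$ is arbitrary.

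For the lower bound, let $g=g_n$ be any sequence of admissible rules.

**Step 1: extracting rank weights.** Define $\psi=3\,\mathbb E_\square[gG_1\mid E_1,\dots,E_n]$, so that $|\psi|\le3n^\nu$. Given the scores, the variables $\sqrt3\,G_i$ are centered and orthonormal. Bessel's inequality and symmetry give
$$n\,\mathbb E_\square\psi^2\le v(g)\le v.\tag{12}$$

Divide $[0,1]$ into $n^2$ equal cells. Keep the cells $Q$ whose left endpoint $t_Q$ satisfies $|t_Q-\alpha|\le n^{-1/3}$. Let $\mathcal A_{Q,j}$ be the event that $E_1$ is the only score in $Q$ and has rank $j$. Set
$$w_j^Q=\mathbb E_\square[\psi\mid\mathcal A_{Q,j}],\qquad p_{Q,j}=n\,\mathbb P_\square(\mathcal A_{Q,j})=\frac1n\binom{n-1}{j-1}t_Q^{\,j-1}\,(1-t_Q-n^{-2})^{n-j}.$$
These events are disjoint, so (12) and Jensen's inequality give $\sum_{Q,j}p_{Q,j}(w_j^Q)^2\le v$.

For $|j-k|\le n^{1/4}$, the ratio $p_{Q,j+1}/p_{Q,j}$ is $1+O(n^{-1/3})$. Hence $p_{Q,j}=(1+o(1))p_{Q,k}$ uniformly in this range. Also $p_{Q,k}=(1+O(1/n))\int_Qb_k$, so $\sum_Qp_{Q,k}\to1$. Some cell $Q$ must therefore satisfy
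$$\sum_{|j-k|\le n^{1/4}}(w_j^Q)^2\le v+o(1).\tag{13}$$
Fix this cell.

**Step 2: small bias constrains the weights.** For $u\in[0,1]$, define a law $P_u$ as follows. With probability $u$, the score is uniform on the part of $[0,1]$ to the left of $Q$. Otherwise it is uniform on the part to the right. The derivative is independent and uniform on $[-1,1]$. Let $P^\pm$ have score uniform on $Q$, and an independent derivative with density $(1\pm a)/2$ at $a\in[-1,1]$.

Let $f^\pm(\epsilon)$ be the value of $\mathbb E\Delta$ when the pairs have law $(1-\epsilon)P_u+\epsilon P^\pm$. These are polynomials of degree at most $n$, bounded by $\mathrm{bias}(g)$ on $[0,1]$. Markov's inequality for polynomials gives
$$|(f^\pm)'(0)|\le2n^2\,\mathrm{bias}(g).$$

By symmetry, $(f^+)'(0)-(f^-)'(0)=2n\,\mathbb E[\Delta G_1]$. In this expectation the first pair is uniform on $Q\times[-1,1]$, and the others have law $P_u$. The first score has rank $j$ with probability $b_j(u)/n$. Given this rank, the sample has the benchmark law conditioned on $\mathcal A_{Q,j}$. Therefore
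$$(f^+)'(0)-(f^-)'(0)=\frac23\sum_jb_j(u)\big(w_j^Q-\mathbf 1\{j=k\}\big).$$
Since $u$ is arbitrary,
$$\|\mathcal B(w^Q-e_k)\|_{L^\infty}\le6n^2\,\mathrm{bias}(g).\tag{14}$$

**Step 3: testing the weights.** Apply Lemma A.2 with $v<x<y<1$. By (a) and the bound $|w_j^Q|\le3n^\nu$, the indices with $|j-k|>n^{1/4}$ contribute $o(1)$ to $\langle z,w^Q\rangle$. Then (13), the Cauchy–Schwarz inequality and (b) give
$$\langle z,e_k-w^Q\rangle\ \ge\ \|z\|_2^2-\sqrt v\,\|z\|_2-o(1)\ \ge\ \sqrt x\,(\sqrt x-\sqrt v)-o(1).$$
By (d) and (14), the left side is at most $e^{nI_\alpha(y)+o(n)}\,\mathrm{bias}(g)$. Hence $\mathrm{bias}(g)\ge e^{-nI_\alpha(y)-o(n)}$, with error terms that do not depend on $g$. Letting $y\downarrow v$ completes the proof. ∎
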